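# EQUIVARIANCE WIDENS THE GENERALIZATION REGIME OF DIFFUSION BY A FACTOR GIVEN BY A CHARACTER INTEGRAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion denoiser learns the data distribution before it fits individual samples. Recent work suggests that symmetry lengthens the interval between these events, but proves this only for constructed weights or under an assumed spectral margin. We determine the size of the effect for Gaussian random features, finitely many samples and the full score, with times measured by test and training losses. For every compact group and well-conditioned data satisfying a Poincaré inequality, equivariance leaves the generalization time asymptotically unchanged and divides the memorization time by an explicit character integral. When this integral stays bounded away from zero, the factor is asymptotically exact for Gaussian data. For other data it is exact outside a set of sample sizes of vanishing logarithmic density. The factor is $|G|$ for regular actions of a fixed finite group on isotropic data, and at least $27$ for rotations of point clouds. Translations gain a factor of order the dimension, and permutations postpone memorization beyond any polynomial time in sufficiently wide models.

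## 1 INTRODUCTION

Diffusion training has two time scales. The score is learned first, and the training samples are fitted after a time proportional to their number (Bonnaire et al., 2025; Favero et al., 2025). The interval between the two is the *generalization regime*. How much wider is it when the denoiser is equivariant?

Anonymous (2026) raised this question for frozen features and proposed selective delay as the mechanism. Their Theorem 5.1 gives a widening factor of at most $|G|$ for cyclic groups. It uses the population loss, isotropic Gaussian data and at most $d/2$ features with orthogonal orbits. Their Theorem 5.3 and Corollary 5.5 treat finite groups and tori by assuming a margin between the two Gram spectra. All three results concern the part of the score fixed by the group. Their times measure parameter convergence on selected blocks, and they leave open the full score and the link to generalization and memorization.

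We address both points at a fixed diffusion time. Averaging does not change how the kernel acts on the population score. It does change the interaction of a training sample with its own noisy copies, which is what drives the fit to that sample. We show that, to leading order, this self-interaction is the only difference between the two models, and we compute it.

**Contributions.**

1. We reduce finite-sample, finite-width training to a deterministic flow, with constants independent of the group (Theorem 5.1).
2. We derive the widening factor for every compact group, with no spectral margin assumed (Theorem 5.2).
3. We show that the gain is of order $d$ for translations and exceeds any given power of $d$ for permutations (Theorems 5.4 and 5.5).

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 fix the setting, Section 5 states the results, and Section 6 evaluates them for specific groups. The appendices contain the proofs.

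## 2 RELATED WORK

**Diffusion learning dynamics.** George et al. (2026) and Bonnaire et al. (2025) analyze random-feature denoisers with $n\asymp d$ samples. In that regime, Latourelle-Vigeant et al. (2026) prove exact kernel risk trajectories and identify a self-induced term that averages over the noise around each sample. Our effective operator extends that term to groups and to polynomial sample sizes. Urfin et al. (2026) describe the generalization and memorization parts of the Gram spectrum, including at polynomial sample sizes. These analyses concern non-equivariant models.

**Symmetry and invariant features.** Mei et al. (2021), Bietti et al. (2021) and Tahmasebi & Jegelka (2023) quantify sample savings in invariant regression. Characters appear in the risk of equivariant linear regression (Elesedy & Zaidi, 2021). The closest dynamical result is that of Ghosh et al. (2022), for scalar invariant regression on the sphere. Their gains are powers of $d$, including a factor $d$ for cyclic shifts, and they do not resolve constant factors. Experiments in arXiv:2612.30415 find that augmented diffusion training resembles training on a larger sample, in agreement with Remark 5.3.

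**Proof techniques.** Separating a low-degree kernel from a nearly diagonal remainder goes back to El Karoui (2010) and Mei et al. (2022). We also use iterated functional inequalities (Adamczak & Wolff, 2015), lower covariance bounds from fourth moments (Oliveira, 2016) and relative random-feature approximation (Bach, 2017).

## 3 PRELIMINARIES

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for $L^q$ norms, and $\|\cdot\|$ for Hilbert and operator norms. Limits are taken as $d\to\infty$, in probability for random quantities. The symbol $\asymp$ means that a ratio lies between two positive constants with probability tending to one. Constants may depend on the fixed parameters, but never on $d$, the group or the output subspace.

### 3.1 Diffusion denoising

Fix $t>0$ and put $a=e^{-t}$ and $\Delta=1-a^2$. For independent $X\sim\mu_0$ and $\xi\sim\mathcal N(0,I_d)$, let

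$$Z=aX+\sqrt\Delta\,\xi,\qquad Y=-\xi/\sqrt\Delta=(aX-Z)/\Delta .$$

The law $p_t$ of $Z$ has score $s^*(Z)=\mathbb E[Y\mid Z]$ (Vincent, 2011). We write $\Sigma$ for the covariance of $X$, and $\Sigma_t=a^2\Sigma+\Delta I$.

### 3.2 Group actions and orbit averaging

Let $G\subseteq O(d)$ be compact, with Haar probability measure $dg$. The group may vary with $d$. A field $f$ is equivariant if $f(gz)=gf(z)$. The average $\int g^\top f(gz)\,dg$ of any field is equivariant.

Throughout, $V\subseteq\mathbb R^d$ is a $G$-invariant subspace of dimension $v\ge1$, with orthogonal projector $P_V$.

## 4 PROBLEM SETUP

### 4.1 Two matched models

Both models use the same frozen matrix $W\in\mathbb R^{p\times d}$:

$$\hat s_{\rm base}(z)=\frac{A}{\sqrt p}\,\sigma\Big(\frac{Wz}{\sqrt d}\Big),\qquad
\hat s_{\rm avg}(z)=\int g^\top\frac{A}{\sqrt p}\,\sigma\Big(\frac{Wgz}{\sqrt d}\Big)\,dg .$$

The base model is the averaged model for $G=\{I\}$.

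**Assumptions.** The following hold throughout.

- **Data.** The law $\mu_0$ is centered and $G$-invariant, with $\operatorname{tr}\Sigma=d$ and $\Sigma\succeq c_0I$. It satisfies the Poincaré inequality $\operatorname{Var}F(X)\le C_P\,\mathbb E|\nabla F(X)|^2$. The constants $c_0,C_P>0$ are fixed.
- **Features.** The entries of $W$ are independent standard Gaussians, independent of the data. The activation $\sigma$ is smooth, it and each of its derivatives are bounded, and $\mathbb E\sigma'(\gamma)\ne0$ for $\gamma\sim\mathcal N(0,1)$.

These assumptions allow $\sigma=\tanh$ and non-Gaussian data with dependent coordinates. They imply that $\Sigma\preceq C_PI$ and that $\Sigma$ commutes with $G$.

### 4.2 Target and loss

Draw independent samples $x^1,\dots,x^n$ from $\mu_0$. The training and test losses on $V$ are

$$\hat L_V=\frac1n\sum_{\nu=1}^n\mathbb E_\xi\big|P_V\big(\hat s(ax^\nu+\sqrt\Delta\,\xi)-Y\big)\big|^2,\qquad
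L_V=\mathbb E_{X,\xi}|P_V(\hat s(Z)-Y)|^2 .$$

Each model follows $\dot A=-\frac12\nabla_A\hat L_{\mathbb R^d}$ from $A=0$. Since $P_V$ commutes with $G$, the block $P_VA$ follows the gradient flow of $\frac12\hat L_V$ on its own.

Taking $V=\mathbb R^d$ gives the full score. Taking $V=\operatorname{Fix}(G)$ gives exactly the two models and the projected target of Anonymous (2026), up to a common unit of time.

## 5 MAIN RESULTS

We first define the regime and reduce the dynamics. We then treat arbitrary compact groups, followed by two families whose gain diverges.

### 5.1 Dynamics and the generalization regime

#### 5.1.1 Generalization regime

Let $L_V^*$ be the test loss of $s^*$. Let $L_V^{\rm lin}=v/\Delta-\operatorname{tr}(P_V\Sigma_t^{-1})$ be that of the best linear score, $-\Sigma_t^{-1}z$. For a fixed $\rho\in(0,1)$, define

$$\begin{aligned}
\tau_{\rm gen}&=\inf\{\tau:\ L_V(\tau)-L_V^{\rm lin}\le\rho^2(L_V(0)-L_V^{\rm lin})\},\\
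\tau_{\rm mem}&=\inf\{\tau:\ \hat L_V(\tau)\le\rho^2L_V^*\},\qquad\qquad \bar W=\tau_{\rm mem}/\tau_{\rm gen}.
\end{aligned}$$

For Gaussian data, $\tau_{\rm gen}$ is the time at which the relative score error reaches $\rho$. At time $\tau_{\rm mem}$, the denoiser $(z+\Delta\hat s(z))/a$ reconstructs the training samples with $\rho$ times the smallest root-mean-square error attainable on fresh samples.

These times replace the parameter-block times of Anonymous (2026). Memorization here means sample-specific fitting at one noise level, which Latourelle-Vigeant et al. (2026) call overfitting. We make no claim about copying by the reverse process.

#### 5.1.2 Effective dynamics

Let $h_j=(\mathbb E[\sigma(\gamma)\mathrm{He}_j(\gamma)])^2/j!$ and $h_{>\ell}(s)=\sum_{j>\ell}h_js^j$. Since $\sigma$ is not a polynomial, $h_{>\ell}(a^2)>0$. Define

$$\chi(g)=\frac{\operatorname{tr}(\Sigma g)}d,\qquad M_\ell=\int h_{>\ell}\big(a^2\chi(g)\big)\,g\,dg .\tag{1}$$

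The matrix $M_\ell$ is positive semidefinite, commutes with $G$ and preserves $V$ (Lemma A.3).

Let $k(z,z')=\mathbb E_w[\sigma(w\cdot z/\sqrt d)\sigma(w\cdot z'/\sqrt d)]$, with $w\sim\mathcal N(0,I_d)$. Let $k_{>\ell}$ be the same kernel after removing the Hermite components of degree at most $\ell$ in $w$. On square-integrable $V$-valued functions of $(X,\xi)$, define

$$\mathsf Kr=\mathbb E'[k(Z,Z')\,r(X',\xi')],\qquad \mathsf Nr=\mathbb E_\xi r,$$

where primes denote an independent copy. The effective residual and predictor are

$$r_\tau=e^{-\tau\mathcal T}P_VY,\qquad \mathcal T=\mathsf K+\frac1nM_\ell\mathsf N,\qquad f_\tau(Z)=\int_0^\tau\mathsf Kr_s\,ds.\tag{2}$$

The range of validity of (2) depends on two quantities. The first is

$$\omega_j=\int\omega(g)^j\,dg,\qquad \omega(g)=|\chi(g)|+|\operatorname{tr}g|/d+d^{-1/2}\le3 .$$

For the second, let $D_V$ be the dimension of the space of equivariant polynomial maps $\mathbb R^d\to V$ of degree at most $\ell$, and put

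$$\eta_V=\mathbb E\Big|\int k_{>\ell}(Z,gZ')\,g|_V\,dg\Big|^2,\qquad \mathcal D_V(T)=D_V+T^2\eta_V .$$

**Theorem 5.1** (Effective flow, proof in Appendix B)**.** *Fix an integer $\ell\ge1$, $\delta\in(0,\frac12)$ and $\beta\ge1$. Suppose that $n,T\in[d,d^\beta]$, $p\ge Td^\delta$, and*

$$T\omega_{\ell+1}\le n\log^2d,\qquad T\omega_\ell\le nd^{1/2-\delta},\qquad
\min\{\mathcal D_V(T),\ d^\ell+T^2d^{-\ell-1}\}\le nd^{-\delta}.\tag{3}$$

*There is $c>0$ such that, for large $d$ and with probability at least $1-d^{-c}$, the averaged model satisfies*

$$\sup_{\tau\le T}\Big(\big|\hat L_V(\tau)-\|r_\tau\|^2\big|+\|P_V\hat s_\tau-f_\tau\|_{L^2(p_t)}^2\Big)\le v\,d^{-c}.$$

We verify (3) in each case below, so it is not an assumption of the remaining theorems.

### 5.2 Compact group case

**Assumptions.** For the rest of Section 5, fix an integer $\ell\ge1$ and $\delta\in(0,\frac12)$, and let

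$$d^{\ell+\delta}\le n\le d^{\ell+1-\delta},\qquad p\ge nd^\delta.\tag{4}$$

Call $V$ *homogeneous* if $M_\ell$ is scalar on it. This holds for $\operatorname{Fix}(G)$ and for every irreducible $V$, so $\mathbb R^d$ is an orthogonal sum of homogeneous subspaces. On such a subspace, averaging retains the following fraction of the self-interaction:

$$q_V=\int\frac{h_{>\ell}(a^2\chi(g))}{h_{>\ell}(a^2)}\;\frac{\operatorname{tr}(g|_V)}{v}\,dg .\tag{5}$$

**Theorem 5.2** (Widening law, proof in Appendix C.3)**.** *Let $G$ be any compact group and let $V$ be homogeneous.*

*(a) We have $\tau_{\rm gen,base}\asymp d$, $\ \tau_{\rm gen,avg}/\tau_{\rm gen,base}\to1$ and $\tau_{\rm mem,base}\asymp n$.*

*(b) Suppose that $q_V\ge q_0$ for a fixed $q_0>0$. Then $\bar W_{\rm avg}/\bar W_{\rm base}\asymp1/q_V$, with constants independent of $q_0$. If the data are Gaussian, then*

$$\boxed{\ \frac{\bar W_{\rm avg}(\rho)}{\bar W_{\rm base}(\rho)}=\frac{1+o(1)}{q_V}\ }\tag{6}$$

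*For general data, (6) holds for $n$ outside a deterministic set that meets only $O(\sqrt{\log d})$ of the $\Theta(\log d)$ dyadic intervals in the range (4).*

*(c) If $q_V\to0$, then $\bar W_{\rm avg}/\bar W_{\rm base}\to\infty$.*

*Remark* 5.3 (Mechanism of the gain). By Lemma A.3, $0\le q_V\le\int\chi^2\,dg$, and this bound is strictly below one unless $G\subseteq\{\pm I\}$. Since $\tau_{\rm gen}=o(\tau_{\rm mem})$, the duration $\tau_{\rm mem}-\tau_{\rm gen}$ grows by the same factor as $\bar W$. The group and the sample size enter (2) only through $q_V/n$. Thus the averaged model has the effective training and test curves of a base model with $n/q_V$ samples. This effective sample size can differ between components of the same score.

### 5.3 Translation group case

When the group grows with $d$, we can quantify the divergence in part (c). Let $G$ be an abelian group of order $d$ that permutes the coordinates regularly. Examples are cyclic shifts of a signal and periodic translations of an image.

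**Theorem 5.4** (Translations, proof in Appendix C.4)**.** *Let $V=\mathbb R^d$ and $p\ge nd^{1+\delta}$. Then*

$$\frac{\tau_{\rm gen,avg}}{\tau_{\rm gen,base}}\to1,\qquad \tau_{\rm mem,avg}\asymp nd,\qquad \boxed{\ \bar W_{\rm avg}/\bar W_{\rm base}\asymp d\ }$$

*For $X\sim\mathcal N(0,I_d)$, the last ratio equals $(1+o(1))\,d\;h_{>\ell}(a^2)/h_{>\ell+1}(a^2)$.*

For isotropic Gaussian data the gain therefore exceeds $|G|=d$ whenever $h_{\ell+1}>0$. At the longer time scale, degree $\ell+1$ no longer contributes to the self-interaction.

### 5.4 Permutation group case

Let $d=bN$ with $b$ fixed. Let $G=S_N\times K$ act on clouds of $N$ points in $\mathbb R^b$, where $S_N$ relabels the points and $K\subseteq O(b)$ is any compact group.

**Theorem 5.5** (Permutations, proof in Appendix C.5)**.** *Let $V=\mathbb R^d$, fix any $\beta\ge\ell+1$, and let $p\ge d^{\beta+1}$. Then $\tau_{\rm gen,avg}/\tau_{\rm gen,base}\to1$ and $\tau_{\rm mem,base}\asymp n$, whereas*

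$$\boxed{\ \mathbb P(\tau_{\rm mem,avg}>d^\beta)\to1\ }$$

## 6 EXAMPLES

### 6.1 Finite groups

Let a fixed finite group act by copies of its regular representation, and let $\Sigma=I$. Then $\chi(g)=0$ for $g\ne I$. Every invariant $V$ is homogeneous, and $1/q_V=|G|$ for every activation and noise level. This includes non-abelian groups.

Group order does not determine the gain in general. For $G=\{\pm I\}$, the number $q_V$ is the share of odd degrees in $h_{>\ell}(a^2)$. The factor is $1$ for odd activations and arbitrarily large for nearly even ones.

### 6.2 Continuous groups

Let $SO(3)$ rotate a cloud of $N$ points in $\mathbb R^3$. By Schur's lemma, $\Sigma=\Sigma_N\otimes I_3$ for some $N\times N$ matrix $\Sigma_N$. Hence $\chi(R)=\operatorname{tr}R/3$ for every admissible data law. The full space is homogeneous, with

$$q_{\mathbb R^d}=\frac1{h_{>\ell}(a^2)}\sum_{j>\ell}h_ja^{2j}\int\Big(\frac{\operatorname{tr}R}3\Big)^{j+1}dR .$$

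The moments of $\operatorname{tr}R$ count invariant tensors, so they are positive from order two onward. The third and fourth are $1$ and $3$. Since $|\operatorname{tr}R|\le3$, every integral in the sum lies in $(0,1/27]$. The widening factor is therefore finite and **at least 27**, and it depends on neither $N$ nor the data law.

For planar rotations the integrals are the moments of $\cos\theta$, and the factor is at least $8/3$.

## 7 CONCLUSION

For wide random features, symmetry acts on the generalization regime through the single matrix $M_\ell$. This gives exact finite gains for fixed groups, a gain of order $d$ for translations, and gains beyond any fixed power for permutations. We do not know whether the exceptional sample sizes in Theorem 5.2(b) are necessary. Sample sizes near integer powers of $d$, learned features and training across noise levels are not covered.

## PROOF ROADMAP

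Appendix A collects moment, kernel and stability estimates. Appendix B builds an approximate solution of the empirical flow from the effective flow and proves Theorem 5.1. Appendix C locates the threshold crossings of the effective flow and proves the other theorems.

## A ANALYTIC INGREDIENTS

The Poincaré inequality tensorizes. It therefore holds, with a bounded constant, for $(X,\xi,X',\xi')$ and for $Z$. For smooth tensor-valued $F$ of polynomial growth and each fixed $q$, it implies

$$\|F\|_q\le|\mathbb EF|+C_q\|\nabla F\|_q .\tag{A.1}$$

Indeed, applying it to $|F|^{q/2}$ and using Hölder's inequality gives $\|F\|_q\le\|F\|_{q/2}+Cq\|\nabla F\|_q$ for $q>2$. Iterate until the exponent is at most two, then apply the Poincaré inequality to each coordinate. We only use $q\ge2$.

Let $\mathcal H=L^2(\mathcal N(0,I_d))$, and define $\phi(z)\in\mathcal H$ by $\phi(z)(w)=\sigma(w\cdot z/\sqrt d)$.

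**Lemma A.1** (Moment comparison)**.** *For fixed $q\ge2$ and $J\ge1$, every $f=\langle\psi,\phi(\cdot)\rangle$ with $\psi\in\mathcal H$ satisfies*

$$\|f(Z)\|_q^2\le C\big(\|f(Z)\|_2^2+d^{-J/2}\|\psi\|^2\big).$$

*Proof.* Iterating (A.1) gives $\|f\|_q\le C\sum_{j<J}|\mathbb E\nabla^jf|+C\|\nabla^Jf\|_q$.

Conditionally on $X$, Parseval's identity in $\xi$ reads $\sum_j\Delta^j|\mathbb E_\xi\nabla^jf(Z)|^2/j!=\mathbb E_\xi f(Z)^2$. Hence $|\mathbb E\nabla^jf|\le C\|f\|_2$.

Finally, for every $z$, Cauchy–Schwarz gives

$$|\nabla^Jf(z)|^2\le C\,\mathbb E_{w,w'}\big|\psi(w)\psi(w')(w\cdot w'/d)^J\big|\le Cd^{-J/2}\|\psi\|^2.\qquad\square$$

**Lemma A.2** (Kernel tail)**.** *Let $\tilde Z=aX+\sqrt\Delta\,\xi'$. For fixed $q$, uniformly in $g\in G$,*

$$\mathbb E\,k_{>\ell}(Z,Z')^2\le Cd^{-\ell-1},\qquad \|k_{>\ell}(Z,gZ)\|_q\le C\omega(g)^{\ell+1},$$

$$\|k_{>\ell}(Z,g\tilde Z)-h_{>\ell}(a^2\chi(g))\|_q\le Cd^{-1/2}\omega(g)^\ell .$$

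*Proof.* Let $z,z'$ have norms $\varrho\sqrt d,\varrho'\sqrt d$, and let $s$ be the cosine of their angle. Put $\alpha_j(\varrho)=\mathbb E[\sigma(\varrho\gamma)\mathrm{He}_j(\gamma)]/\sqrt{j!}$. Mehler's formula gives

$$k_{>\ell}(z,z')=\sum_{j>\ell}\alpha_j(\varrho)\alpha_j(\varrho')s^j .$$

By Parseval, $\sum_j\alpha_j(\varrho)^2\le C$, $\ \sum_j(\alpha_j(\varrho)-\alpha_j(1))^2\le C(\varrho-1)^2$, and $\sum_jjh_j=\mathbb E\sigma'(\gamma)^2$. Therefore $|k_{>\ell}(z,z')|\le C|s|^{\ell+1}$ and, for $|s_0|\le1$,

$$|k_{>\ell}(z,z')-h_{>\ell}(s_0)|\le C(|s|+|s_0|)^\ell\big(|s-s_0|+|\varrho-1|+|\varrho'-1|\big).$$

For each of the three pairs in the statement, $\varrho^2$, $\varrho'^2$ and $z\cdot z'/d$ are quadratic forms in $(X,\xi,X',\xi')$ with matrices of operator norm $O(1/d)$. By (A.1), they are within $Cd^{-1/2}$ of their means in every fixed $L^q$. The squared radii have mean one. The inner products have means $0$, $\ a^2\chi(g)+\Delta\operatorname{tr}g/d$ and $a^2\chi(g)$, respectively. Since $|s-z\cdot z'/d|\le|1-\varrho\varrho'|$, Hölder's inequality finishes the proof. $\square$

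**Lemma A.3** (Self-interaction matrix)**.** *The matrix $M_\ell$ is symmetric, commutes with $G$ and preserves every invariant subspace. It satisfies*

$$0\preceq M_\ell\preceq h_{>\ell}(a^2)\Big(\int|\chi|^{\ell+1}dg\Big)I .$$

*Moreover $|\chi(g)|\le1$, with equality only for $g=\pm I$.*

*Proof.* The function $\chi$ is invariant under conjugation and inversion, and $M_\ell$ is an integral of multiples of group elements. This gives the first sentence.

The matrices $F_g=g\Sigma^{1/2}/\sqrt d$ have unit Frobenius norm, and $\langle F_g,F_{g'}\rangle=\chi(g^{-1}g')$. Cauchy–Schwarz and the invertibility of $\Sigma$ give the last claim, and the upper bound follows. For $e\in\mathbb R^d$,

$$e^\top M_\ell e=\sum_{j>\ell}h_ja^{2j}\Big|\int F_g^{\otimes j}\otimes ge\,dg\Big|^2\ge0.\qquad\square$$

**Lemma A.4** (Stability)**.** *Let $U\succeq0$ be bounded and let $\lambda=1/T$. Suppose that $\dot\Theta=-U\Theta+F$ and $\Theta(0)=0$. With $F_\lambda=(U+\lambda)^{-1/2}F$,*

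$$\sup_{\tau\le T}\|(U+\lambda)^{1/2}\Theta\|\le2\Big(\|F_\lambda(0)\|+\int_0^T\|\dot F_\lambda\|\Big).$$

*Proof.* The operator $\Psi(\tau)=\int_0^\tau(U+\lambda)e^{-sU}ds$ has norm at most $1+\lambda\tau\le2$. Duhamel's formula and integration by parts give

$$(U+\lambda)^{1/2}\Theta(\tau)=\Psi(\tau)F_\lambda(0)+\int_0^\tau\Psi(\tau-s)\dot F_\lambda(s)\,ds.\qquad\square$$

We also use two published results.

**Matrix Bernstein inequality** (Tropp, 2015, Theorem 7.7.1). Let $\Xi_i$ be independent, centered and self-adjoint, with $\Xi_i\preceq RI$. Suppose that $\mathbf V=\sum_i\mathbb E\Xi_i^2$ has norm at most $w$. For $s\ge\sqrt w+R/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\Xi_i\Big)>s\Big)\le4\Big(1+\frac{\operatorname{tr}\mathbf V}w\Big)\exp\Big(\frac{-s^2}{2w+2Rs/3}\Big).\tag{A.2}$$

This form follows by adjoining one dimension and using the variance bound $\mathbf V\oplus w$. It extends to Hilbert–Schmidt operators by finite-dimensional compression.

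**Factorization** (Douglas, 1966). If bounded operators satisfy $J_1J_1^*\preceq J_2J_2^*$, then $J_1=J_2Q$ for a contraction $Q$.

## B PROOF OF THE EFFECTIVE FLOW

In this appendix, $\lesssim$ hides constants and fixed powers of $\log d$. Put

$$M=M_\ell,\qquad\lambda=1/T,\qquad u=d^{-\delta/4}/T .$$

By linearity we may normalize the target $y\propto P_VY$ so that $\|y\|=1$. Note that $y$ depends only on $\xi$. By Lemma A.3 and (3), $\|M\|\lesssim n/T$.

### B.1 The infinite-width model

The group acts orthogonally on $\mathcal H$ by $(\pi(g)\psi)(w)=\psi(g^\top w)$, and $\phi(gz)=\pi(g)\phi(z)$. Let $H$ be the space of Hilbert–Schmidt maps $A:\mathcal H\to V$ with $gA=A\pi(g)$ for all $g$. Evaluation $A\mapsto A\phi(z)$ has adjoint $e\mapsto\int ge\otimes\phi(gz)\,dg$. The associated matrix kernel is $\int k(z,gz')\,g|_V\,dg$.

Define $S_x:H\to L^2(\xi;V)$ by $S_xA=A\phi(ax+\sqrt\Delta\,\xi)$. Let $S$ be the same map with $x=X$ random. Let $\hat S=(S_{x^\nu})_{\nu\le n}$, where squared norms are averaged over $\nu$. Put $U=S^*S$ and $\hat U=\hat S^*\hat S$. The infinite-width flow is

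$$\dot A=\hat S^*(y-\hat SA),\qquad A(0)=0 .$$

An operator on $\mathcal H$ that commutes with $\pi$ acts on $H$ by right multiplication. In this way $U$ corresponds to $U_0=\mathbb E\,\phi(Z)\otimes\phi(Z)$. We use the same symbol for a projector on $\mathcal H$ and its action on $H$.

Let $Q_\le$ project onto polynomials of degree at most $\ell$, and let $Q_>=I-Q_\le$. Then:

- On $H$, the rank of $Q_\le$ is $D_V$, and $\|Q_>UQ_>\|_{\rm HS}^2=\eta_V$.
- On $\mathcal H$, the rank of $Q_\le$ is at most $Cd^\ell$, and $\|Q_>U_0Q_>\|_{\rm HS}^2\le Cd^{-\ell-1}$ by Lemma A.2.

The orthogonal projector onto $H$ is $A\mapsto\int g^\top A\pi(g)\,dg$. So a trace-class $B\succeq0$ commuting with $\pi$ has trace $\int\operatorname{tr}(g|_V)\operatorname{tr}(B\pi(g))\,dg$ on $H$. Apply this to $Q_\le$ and $(Q_>U_0Q_>)^2$, using $|\operatorname{tr}(B\pi(g))|\le\operatorname{tr}B$. Apply it also to $Q_>U_0Q_>$, for which $\operatorname{tr}(B\pi(g))=\mathbb E\,k_{>\ell}(Z,gZ)$. We obtain two bounds needed in Appendix C:

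$$\mathcal D_{\mathbb R^d}(T)\le C(d^\ell+T^2d^{-\ell-1})\int|\operatorname{tr}g|\,dg,\qquad
\eta_V^{1/2}\le\operatorname{tr}(Q_>UQ_>)\le Cv\,\omega_{\ell+1}.\tag{B.1}$$

### B.2 Spectral splitting

Let $Q_e$ be the spectral projector of $Q_>U_0Q_>$ onto the eigenvalues above $u$. Put

$$Q_{\rm lo}=Q_\le+Q_e,\qquad Q_{\rm hi}=I-Q_{\rm lo},\qquad B_{\rm lo}=Q_{\rm lo}(Q_{\rm lo}UQ_{\rm lo}+\lambda)^{-1/2}.$$

Then $Q_{\rm hi}UQ_{\rm hi}\preceq u\le\lambda$. The triangle inequality gives

$$\langle Q_{\rm lo}A,(U+\lambda)Q_{\rm lo}A\rangle\le3\langle A,(U+\lambda)A\rangle .\tag{B.2}$$

Apply Lemma A.1 to each coordinate of $A\phi$, with $J$ so large that $d^{-J/2}\le u$. The triangle inequality in $L^q$ and Jensen's inequality in $\xi$ give

$$\big\|\,\|S_XA\|^2\big\|_q\le C\langle A,(U+u)A\rangle .\tag{B.3}$$

**Lemma B.1** (Single-sample bounds)**.** *For each fixed $q$,*

$$\big\|\,\|S_XB_{\rm lo}\|^2\big\|_q\lesssim nd^{-\delta/2},\qquad \big\|\,\|S_XQ_{\rm hi}\|^2\big\|_q\lesssim\frac nT,$$

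$$\big\|\,\|S_XQ_{\rm hi}S_X^*-M\mathsf N\|\,\big\|_q\lesssim d^{-3\delta/4}\,\frac nT .$$

*Proof.* Let $B$ be $B_{\rm lo}$ or $Q_e$. Summing (B.3) over an orthonormal basis bounds the $L^q$ norm of $\|S_XB\|^2$ by $C\operatorname{tr}(B(U+u)B)$, with the trace taken on $H$. Viewing $B$ on $\mathcal H$, we also have $\|S_XB\|^2\le\mathbb E_\xi\|B\phi(Z)\|^2$. So, by Lemma A.1, the same bound holds with the trace taken on $\mathcal H$.

Choose the space that attains the minimum in (3). On that space $\operatorname{rank}Q_\le\lesssim nd^{-\delta}$, and the squared Hilbert–Schmidt norm $\eta$ of the tail satisfies $\eta\lesssim nd^{-\delta}/T^2$. The two traces are then bounded as follows:

$$B=B_{\rm lo}:\quad\operatorname{rank}Q_\le+\eta/u^2\lesssim nd^{-\delta/2},\qquad\qquad B=Q_e:\quad2\eta/u\lesssim d^{-3\delta/4}n/T .$$

This proves the first claim. The second follows from Lemma A.2, (3) and

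$$\|S_XQ_{\rm hi}\|^2\le\|S_XQ_>\|^2\le\mathbb E_\xi\int|k_{>\ell}(Z,gZ)|\,dg .$$

Finally, $S_XQ_>S_X^*-M\mathsf N$ is the integral operator in $(\xi,\xi')$ with kernel

$$\int\big[k_{>\ell}(Z,g\tilde Z)-h_{>\ell}(a^2\chi(g))\big]\,g|_V\,dg .$$

Its norm is at most the $L^2(\xi,\xi')$ norm of the operator norm of this matrix. By Lemma A.2, that quantity has $L^q$ norm at most $Cd^{-1/2}\omega_\ell\le Cd^{-\delta}n/T$. Subtracting $S_XQ_eS_X^*$ gives the third claim. $\square$

**Lemma B.2** (Training norm controls test norm)**.** *Let $\Gamma=2d^{\delta/16}$. For large $d$, the event $\Omega=\{U\preceq\Gamma(\hat U+\lambda)\}$ has probability at least $1-d^{-1}$.*

*Proof.* Put $\lambda'=d^{\delta/16}\lambda$, $\ B=(U+\lambda')^{-1/2}$ and $\Xi_x=BS_x^*S_xB$. Then $0\preceq\mathbb E\Xi_X\preceq I$. By (B.2),

$$\|\Xi_x\|\le6\|S_xB_{\rm lo}\|^2+2\|S_xQ_{\rm hi}\|^2/\lambda' .$$

By Lemma B.1, the right side has $L^2$ norm $\lesssim nd^{-\delta/16}$. Cauchy–Schwarz and (B.3) give

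$$\langle A,\mathbb E\Xi_X^2A\rangle\le\mathbb E\big[\|\Xi_X\|\,\|S_XBA\|^2\big]\lesssim nd^{-\delta/16}\|A\|^2 .$$

Also $\operatorname{tr}\Xi_x\le CvT$, which is polynomial in $d$.

Apply (A.2) to $\mathbb E\Xi_X-\Xi_{x^\nu}$, with $R=1$, $s=n/2$ and $w=n^2d^{-\delta/32}$. Outside an event of probability at most $d^{-1}$, we get $B(U-\hat U)B\preceq\frac12I$. This is equivalent to $U\preceq2\hat U+\lambda'$. $\square$

### B.3 Moments of the effective flow

The operator $\mathcal T$ preserves the relation $r(gx,g\xi)=g\,r(x,\xi)$, which $y$ satisfies. On such functions $\mathsf K=SS^*$, by invariance of the data. Set $R_\tau=\int_0^\tau r_s\,ds$ and $\bar A_\tau=S^*R_\tau$. Then $f_\tau=\bar A_\tau\phi$, and

$$r_\tau(x)=y-S_x\bar A_\tau-n^{-1}M\mathsf NR_\tau(x)\qquad\text{in }L^2(\xi;V).\tag{B.4}$$

Write $[r]=(\mathbb E\|r(X)\|_{L^2(\xi)}^4)^{1/4}$. We claim that

$$\sup_{\tau\le T}[r_\tau]+\int_0^T[\dot r_\tau]\,d\tau\lesssim1.\tag{B.5}$$

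Since $0\preceq\mathcal T\preceq C$, we have $\|\mathcal Tr_\tau\|\le\min\{C,1/\tau\}$. Hence

$$\int_0^T\|S\dot{\bar A}\|=\int_0^T\|\mathsf Kr\|\le\int_0^T\|\mathcal Tr\|+T\|M\|/n\lesssim1 .$$

Also $\int_0^T\|\dot{\bar A}\|^2\le\int_0^T\langle r,\mathcal Tr\rangle\le\frac12$. By (B.3), $\int_0^T[S\dot{\bar A}]\lesssim1+\sqrt{uT}\lesssim1$.

Differentiating (B.4) gives $\dot r(x)=-n^{-1}M\mathsf Nr(x)-S_x\dot{\bar A}$. Because $M\mathsf N\succeq0$, it follows that $\|r_\tau(x)\|\le1+\int_0^\tau\|S_x\dot{\bar A}\|$. This bounds the first term of (B.5). The differential equation then bounds the second.

### B.4 An approximate empirical solution

For a deterministic function $\psi$ of $(x,\xi)$, let

$$\zeta(\psi)=\frac1n\sum_\nu S_{x^\nu}^*\psi(x^\nu)-S^*\psi .$$

This is an average of independent centered terms. Define

$$\tilde A_\tau=\bar A_\tau+Q_{\rm hi}\zeta(R_\tau),\qquad e_\nu=S_{x^\nu}\tilde A-y+r(x^\nu).$$

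Then $e(0)=0$. By (B.4),

$$\begin{aligned}
\dot e_\nu={}&\frac1n\sum_{\mu\ne\nu}S_{x^\nu}Q_{\rm hi}\big(S_{x^\mu}^*r(x^\mu)-S^*r\big)-\frac1nS_{x^\nu}Q_{\rm hi}S^*r\\
&+\frac1n\big(S_{x^\nu}Q_{\rm hi}S_{x^\nu}^*-M\mathsf N\big)r(x^\nu).
\end{aligned}$$

Lemma B.1 and (B.5) give $\mathbb E\|Q_{\rm hi}S_X^*r(X)\|^2\lesssim n/T$. By independence and $Q_{\rm hi}UQ_{\rm hi}\preceq u$, each term on the first line has second moment $\lesssim u/T=d^{-\delta/4}/T^2$. The same bound holds for $SQ_{\rm hi}\zeta(r)$. By Lemma B.1 and (B.5), the last term has second moment $\lesssim d^{-3\delta/2}/T^2$. Integrating in time,

$$\mathbb E\int_0^T\|\dot e\|+\mathbb E\sup_{\tau\le T}\|S(\tilde A-\bar A)\|\lesssim d^{-\delta/8}.\tag{B.6}$$

The difference $\Theta=\tilde A-A$ starts at zero and solves

$$\dot\Theta=-\hat U\Theta+\hat S^*e-Q_{\rm lo}\zeta(r).$$

We have $\|(\hat U+\lambda)^{-1/2}\hat S^*\|\le1$. On $\Omega$, duality and (B.2) give

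$$\|(\hat U+\lambda)^{-1/2}Q_{\rm lo}\zeta(\psi)\|\le\sqrt{6\Gamma}\,\|B_{\rm lo}\zeta(\psi)\| .$$

By Lemma B.1, $\mathbb E\|B_{\rm lo}\zeta(\psi)\|^2\lesssim d^{-\delta/2}[\psi]^2$. Use this with $\psi=y$ and $\psi=\dot r_\tau$. Lemma A.4, (B.5) and (B.6) then yield

$$\mathbb E\Big[1_\Omega\sup_{\tau\le T}\|(\hat U+\lambda)^{1/2}\Theta\|\Big]\lesssim d^{-\delta/8}.\tag{B.7}$$

**Test predictions.** We have $SA-S\bar A=S(\tilde A-\bar A)-S\Theta$. On $\Omega$, the supremum of its norm has expectation $\lesssim\sqrt\Gamma\,d^{-\delta/8}\lesssim d^{-\delta/16}$.

**Training loss.** The training residual is $y-\hat SA=(r(x^\nu))_\nu-e+\hat S\Theta$. The last two terms are controlled by (B.6) and (B.7). The difference $n^{-1}\sum_\nu\|r_\tau(x^\nu)\|^2-\|r_\tau\|^2$ vanishes at $\tau=0$, and its derivative has $L^2$ norm at most $2n^{-1/2}[r][\dot r]$. By (B.5), the supremum of its absolute value has expectation $\lesssim n^{-1/2}$.

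Markov's inequality now gives the conclusion of Theorem 5.1 at infinite width.

### B.5 Finite width

Condition on a sample in $\Omega$. Let $\mathfrak m$ be the sum of $p_t$ and the $G$-symmetrization of the noisy empirical law. Its two parts define a test seminorm and a training seminorm on $L^2(\mathfrak m;V)$. On equivariant fields these agree with the norms used above.

Let $J$ and $J_p$ map parameters to predictors in $L^2(\mathfrak m;V)$, at infinite and finite width. Let $\hat S_p$ and $\hat U_p$ be the finite-width versions of $\hat S$ and $\hat U$.

**Control of the test norm.** Let $\mathsf k$ and $\mathsf k_p$ be the integral operators on $L^2(\mathfrak m)$ of $k$ and of its $p$-feature approximation. Apply (A.2) to the centered single-feature operators, conjugated by $(\mathsf k+\lambda)^{-1/2}$. We may take $R=2\|\sigma\|_\infty^2T$, $\ w=pR$ and $s=p$, and then $\operatorname{tr}\mathbf V\le pR^2$. Since $p\ge Td^\delta$, we obtain $\mathsf k_p\preceq2\mathsf k+\lambda$ with probability at least $1-d^{-1}$.

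The operators $JJ^*$ and $J_pJ_p^*$ are the compressions of $\mathsf k\otimes I$ and $\mathsf k_p\otimes I$ to equivariant fields. Hence $J_pJ_p^*\preceq2JJ^*+\lambda$. By factorization, for each finite-width parameter $\Theta$ there are $A'$ and $\psi$ with

$$J_p\Theta=JA'+\sqrt\lambda\,\psi,\qquad\|A'\|\le\sqrt2\|\Theta\|,\quad\|\psi\|\le\|\Theta\| .$$

Applying the inequality that defines $\Omega$ to $A'$ gives

$$\|J_p\Theta\|_{L^2(p_t)}\le C\sqrt\Gamma\,\|(\hat U_p+\lambda)^{1/2}\Theta\|.\tag{B.8}$$

**Comparison of the flows.** Let $\hat r=y-\hat SA$ be the infinite-width residual, and put $\tilde A_p=\hat S_p^*\int_0^\tau\hat r$.

A feature with weight $w$ acts through the matrix $\Phi_w(z)=\int\sigma(w\cdot gz/\sqrt d)\,g^\top|_V\,dg$. Its norm is at most $\|\sigma\|_\infty$, and $\mathbb E_w\Phi_w(z)\Phi_w(z')^\top=\int k(z,gz')\,g|_V\,dg$. So $J_p\hat S_p^*\hat r$ is an average of $p$ independent terms, each with mean $J\dot A$ and second moment at most $2\|\sigma\|_\infty^2\|\hat S^*\hat r\|^2$. Since $\int_0^T\|\hat S^*\hat r\|^2\le\frac12$,

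$$\mathbb E_W\int_0^T\Big\|\frac{d}{d\tau}(J_p\tilde A_p-JA)\Big\|\le C\sqrt{T/p}\le Cd^{-\delta/2}.$$

Let $A_p$ be the finite-width flow. The difference $\Theta=\tilde A_p-A_p$ solves

$$\dot\Theta=-\hat U_p\Theta+\hat S_p^*(\hat S_p\tilde A_p-\hat SA).$$

By Lemma A.4, on the event where (B.8) holds, $\sup_{\tau\le T}\|J_pA_p-JA\|$ has expectation at most $C\sqrt\Gamma\,d^{-\delta/2}$. Markov's inequality and Section B.4 complete the proof of Theorem 5.1. $\square$

## C LEARNING TIMES

We return to the unnormalized target $y=P_VY$, with $\|y\|^2=v/\Delta$. Put $Y^\circ=Y-s^*(Z)$, so that $\mathsf KY^\circ=0$ coordinatewise.

### C.1 Bounds for the effective flow

**Lemma C.1** (Residual bounds)**.** *We have $L_V^*\asymp v$. For every linear map $B:\mathbb R^d\to V$,*

$$\|e^{-\tau\mathcal T}BZ\|\le C|B|\big(d^{-1/2}+\sqrt{d/\tau}\big),\tag{C.1}$$

*and the same holds with $\mathsf K$ in place of $\mathcal T$. If $m_-I\preceq M_\ell|_V\preceq m_+I$, then*

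$$\sqrt{L_V^*}-\frac{\tau m_+}n\|y\|\ \le\ \|r_\tau\|\ \le\ C\sqrt v\Big(d^{-1/2}+\sqrt{\frac{d+n/m_-}\tau}\Big).\tag{C.2}$$

*Proof.* For bounded smooth $F$, put $\bar F(x)=\mathbb E_\xi F(ax+\sqrt\Delta\,\xi)$. Gaussian integration by parts and Bessel's inequality give $|\nabla\bar F|^2\le(a^2/\Delta)\operatorname{Var}_\xi F$. For a unit vector $e$, the Poincaré inequality then gives

$$c_0\le\operatorname{Var}(e\cdot X)\le C\,\mathbb E\operatorname{Var}_\xi F+2\,\mathbb E(\bar F(X)-e\cdot X)^2\le C\,\mathbb E(F(Z)-e\cdot X)^2 .$$

By density this holds for all $F\in L^2(p_t)$. Since $Y=(aX-Z)/\Delta$, summing over a basis of $V$ gives $cv\le L_V^*\le v/\Delta$.

Next, write $\mathcal T=\mathcal J\mathcal J^*$, where

$$\mathcal J(A,\psi)=A\phi(Z)+(M_\ell/n)^{1/2}\psi(X).$$

Here $A$ ranges over all Hilbert–Schmidt maps $\mathcal H\to V$, and $\psi\in L^2(\mu_0;V)$. The spectral theorem gives $\|e^{-\tau\mathcal T}\mathcal J\|\le\tau^{-1/2}$.

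Define $A_B\varphi=\sqrt d\;\mathbb E_w[\varphi(w)Bw]/\mathbb E\sigma'(\gamma)$. Its Hilbert–Schmidt norm is at most $C\sqrt d\,|B|$, and

$$A_B\phi(z)=Bz\;\frac{\mathbb E\sigma'(\gamma|z|/\sqrt d)}{\mathbb E\sigma'(\gamma)} .$$

By (A.1), $\|A_B\phi(Z)-BZ\|\le C|B|d^{-1/2}$. This proves (C.1), and the argument also applies with $M_\ell$ replaced by zero.

For the upper bound in (C.2), write $y=P_V(aX-Z)/\Delta$. Use (C.1) for the $Z$ term. For the $X$ term, take $\psi=(M_\ell|_V/n)^{-1/2}aP_VX/\Delta$.

For the lower bound, note that $\langle P_VY^\circ,y\rangle=\|P_VY^\circ\|^2=L_V^*$. Since $\mathsf KY^\circ=0$, the derivative of $\langle P_VY^\circ,r_\tau\rangle$ is at least $-(m_+/n)\sqrt{L_V^*}\,\|y\|$. Integrate and apply Cauchy–Schwarz. $\square$

**Lemma C.2** (Gaussian curve)**.** *Suppose that the data are Gaussian and that $M_\ell|_V/n=\theta I$, with $\theta>0$ and $\theta d\to0$. For each fixed $s>0$,*

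$$\|r_{s/\theta}\|^2=\frac{a^2}\Delta\operatorname{tr}\big(P_V\Sigma\Sigma_t^{-1}e^{-2s\Delta\Sigma_t^{-1}}\big)+o(v).$$

*Proof.* Here $Y^\circ=Y+\Sigma_t^{-1}Z$ has covariance $(a^2/\Delta)\Sigma\Sigma_t^{-1}$, and

$$\mathsf NY^\circ=a\Sigma_t^{-1}X=\Delta\Sigma_t^{-1}Y^\circ+a^2\Sigma\Sigma_t^{-2}Z .$$

Put $\tilde r_\tau=P_Ve^{-\theta\tau\Delta\Sigma_t^{-1}}Y^\circ$. Then $\dot{\tilde r}+\mathcal T\tilde r=\theta B_\tau Z$ with $|B_\tau|\le C\sqrt v$, and $\tilde r_0-y=P_V\Sigma_t^{-1}Z$. Duhamel's formula and (C.1) give

$$\|r_{s/\theta}-\tilde r_{s/\theta}\|\le C\sqrt v\Big((1+s)d^{-1/2}+\sqrt{\theta d/s}+\sqrt{\theta ds}\Big)=o(\sqrt v).\qquad\square$$

### C.2 Generalization time

**Lemma C.3.** *Under (4), for every compact $G$ and every invariant $V$, both generalization times are $\asymp d$ and their ratio tends to one.*

*Proof.* Apply Theorem 5.1 with degree $1$, exponent $\delta/2$ and $T=d\log d$. Condition (3) holds for large $d$ because $\omega\le3$ and $n\ge d^{1+\delta}$.

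Duhamel's formula and (B.4) give

$$\|y-f_\tau-e^{-\tau\mathsf K}y\|\le2\tau\|M_1\|\|y\|/n=o(\sqrt v).$$

So both test losses are uniformly within $o(v)$ of the same function $L^0(\tau)=\|e^{-\tau\mathsf K}y\|^2$. This function is convex and nonincreasing. By Gaussian integration by parts,

$$-\dot L^0(0)=2\,\mathbb E_w\big|\mathbb E[P_VY\sigma(w\cdot Z/\sqrt d)]\big|^2\le2\|\sigma'\|_\infty^2\,v/d .$$

By (C.1),

$$\sqrt{L^0(\tau)}\le\sqrt{L_V^{\rm lin}}+C\sqrt v\big(d^{-1/2}+\sqrt{d/\tau}\big).$$

Also $L^0(0)-L_V^{\rm lin}=\operatorname{tr}(P_V\Sigma_t^{-1})\asymp v$.

Hence $L^0$ meets the threshold at a time $\tau_0\asymp d$, and lies at least $cv$ below it at time $Cd$. For small fixed $\varepsilon>0$, convexity puts $L^0((1-\varepsilon)\tau_0)$ at least $c\varepsilon v$ above the threshold and $L^0((1+\varepsilon)\tau_0)$ at least $c\varepsilon v$ below it. Both generalization times are therefore $(1+o(1))\tau_0$. $\square$

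### C.3 Proof of Theorem 5.2

Apply Theorem 5.1 to both models with degree $\ell$, exponent $\delta/2$ and $T=n\log d$. Condition (3) holds for every group, because $\omega\le3$ and

$$d^\ell+T^2d^{-\ell-1}\le nd^{-\delta}(1+\log^2d).$$

Put $m=h_{>\ell}(a^2)$. On $V$, the matrix $M_\ell$ equals $mI$ for the base model and $q_VmI$ for the averaged model. Lemmas C.1 and C.3 now give (a), (c) and the first statement of (b). It remains to prove (6).

**Rescaling.** For $x>0$, let $\mathsf H_x=x\mathsf K+m\mathsf N$. The base residual at time $sn$ is $e^{-s\mathsf H_n}y$. The averaged residual at time $sn/q_V$ is $e^{-s\mathsf H_{n/q_V}}y$.

Consider the spectral measures of these two operators with respect to $y/\|y\|$. Along any subsequence, we can pass to a further one on which they converge weakly on the compact space $[0,\infty]$, say to $\mu$ and $\mu'$, and on which $L_V^*/\|y\|^2\to l>0$. For $s>0$, the two normalized losses converge to

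$$\mathcal L(s)=\int e^{-2s\lambda}d\mu(\lambda),\qquad \mathcal L'(s)=\int e^{-2s\lambda}d\mu'(\lambda).$$

By (C.2), $\mathcal L(0+)\ge l$ and $\mathcal L(\infty)=0$. So $\mathcal L$ is strictly decreasing and equals $\rho^2l$ at a unique $s_0>0$.

If $\mathcal L=\mathcal L'$, Theorem 5.1 gives $\tau_{\rm mem,base}/n\to s_0$ and $q_V\tau_{\rm mem,avg}/n\to s_0$. Together with Lemma C.3, this proves (6). For Gaussian data, $\mathcal L=\mathcal L'$ follows from Lemma C.2.

**General data.** Define

$$\Phi(x)=\frac1{\|y\|^2}\int_0^1\big\langle y,(I+s\mathsf H_x)^{-1}y\big\rangle\,ds\in[0,1].$$

The integrand is nonincreasing in $x$, because $\mathsf K\succeq0$. Call $n$ exceptional if $\Phi(n)-\Phi(n/q_V)>(\log d)^{-1/2}$.

Let $i_0=1+\lceil\log_2(1/q_0)\rceil$. If $[2^j,2^{j+1})$ contains an exceptional $n$, then $\Phi(2^j)-\Phi(2^{j+i_0})>(\log d)^{-1/2}$. These differences sum over $j$ to at most $i_0$. So at most $i_0\sqrt{\log d}$ dyadic intervals contain an exceptional value.

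Along non-exceptional $n$, dominated convergence gives

$$\int\frac{d\mu(\lambda)}{1+s\lambda}=\int\frac{d\mu'(\lambda)}{1+s\lambda}\qquad\text{for almost every }s\in(0,1).$$

By analyticity and uniqueness of the Stieltjes transform, $\mu$ and $\mu'$ agree on $[0,\infty)$. Hence $\mathcal L=\mathcal L'$. $\square$

### C.4 Proof of Theorem 5.4

Lemma C.3 gives the generalization times, and Theorem 5.2 with $G=\{I\}$ gives $\tau_{\rm mem,base}\asymp n$. For the averaged model we use Theorem 5.1 with degree $\ell+1$, exponent $\delta/2$ and $T=nd\log d$.

**Checking the conditions.** The matrices $g\in G$ have disjoint supports, and $\operatorname{tr}g=0$ for $g\ne I$. Since $\Sigma$ is symmetric and commutes with $G$, we have $\Sigma=\sum_g\chi(g)g$. It follows that $\sum_g\chi(g)^2=\operatorname{tr}\Sigma^2/d\le C$. Thus $\omega_j\le C/d$ for each fixed $j\ge2$, which gives the first two conditions in (3).

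Decompose $\mathbb R^d$ into orthogonal irreducible subspaces $V_i$. Each has dimension at most two, because $G$ is abelian. The quantity $\mathcal D_V$ is additive over this decomposition, and $\int|\operatorname{tr}g|\,dg=1$. By (B.1) at degree $\ell+1$,

$$\sum_i\mathcal D_{V_i}(T)\le C(d^{\ell+1}+T^2d^{-\ell-2})\le Cnd^{1-\delta}\log^2d .$$

So the last condition in (3) holds for all but $O(d^{1-\delta/2}\log^2d)=o(d)$ of the $V_i$.

On every $V_i$, both $\hat L_{V_i}$ and its effective counterpart lie in $[0,2/\Delta]$. Summing the expected errors over $i$ therefore gives

$$\mathbb E\sup_{\tau\le T}\big|\hat L_{\mathbb R^d}(\tau)-\|r_\tau\|^2\big|=o(d).$$

**Locating the crossing.** With $\Sigma^{\circ j}$ denoting the entrywise power, (1) becomes

$$M_{\ell+1}=\frac1d\sum_{j>\ell+1}h_ja^{2j}\,\Sigma^{\circ j}.$$

The matrix $\Sigma^{\circ(j-1)}$ is positive semidefinite with unit diagonal. The Schur product theorem, applied to $\Sigma-c_0I$ and $C_PI-\Sigma$, gives $c_0I\preceq\Sigma^{\circ j}\preceq C_PI$. Thus $m_\pm\asymp1/d$ in (C.2), and $\tau_{\rm mem,avg}\asymp nd$.

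For $X\sim\mathcal N(0,I_d)$, Lemma C.2 gives $\|r_{s/\theta}\|^2/L^*_{\mathbb R^d}\to e^{-2s\Delta}$. Hence

$$\tau_{\rm mem}=(1+o(1))\frac{\log(1/\rho)}{\Delta\theta},$$

with $\theta=h_{>\ell}(a^2)/n$ for the base model and $\theta=h_{>\ell+1}(a^2)/(nd)$ for the averaged model. $\square$

### C.5 Proof of Theorem 5.5

As in Section C.4, only $\tau_{\rm mem,avg}$ remains to be bounded. Commutation with $S_N$ forces

$$\Sigma=I_N\otimes\Sigma_0+N^{-1}\mathbf 1\mathbf 1^\top\otimes\Sigma_1,$$

where $\Sigma_0$ and $\Sigma_1$ are $b\times b$ matrices of bounded norm. If the permutation in $g$ has $F$ fixed points, then $|\chi(g)|+|\operatorname{tr}g|/d\le C(F+1)/d$. Under the uniform law on $S_N$, the factorial moments of $F$ are at most one. Thus $\omega_j\le Cd^{-j/2}$ for each fixed $j$.

Take $T=d^\beta$ and a fixed degree $\ell'\ge2\beta+4$. The first two conditions in (3) hold at degree $\ell'$.

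The symmetric coefficient tensors of an equivariant polynomial map are constant on $S_N$-orbits of index tuples. The number of such orbits is bounded in terms of $b$ and $\ell'$, so $D_{\mathbb R^d}\le C$. By (B.1), $T^2\eta_{\mathbb R^d}\le C(Td\,\omega_{\ell'+1})^2\le C$. Hence the last condition in (3) holds as well.

Finally, Lemma A.3 gives $T\|M_{\ell'}\|/n\le CT\omega_{\ell'+1}/n\to0$. By Theorem 5.1 and the lower bound in (C.2), with probability tending to one,

$$\inf_{\tau\le d^\beta}\hat L_{\mathbb R^d}(\tau)\ge L^*_{\mathbb R^d}-o(d)>\rho^2L^*_{\mathbb R^d}.\qquad\square$$
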